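# The Price of Zero Divergence: Gauge Transport for Bayesian Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-dependent Langevin sampler needs no drift correction exactly when its mobility is divergence-free. FB-LoRA achieves this by preconditioning each low-rank factor with a function of the other. We ask how much zero divergence itself restricts a sampler on factor space, and answer for all ranks at least two. It does not restrict the noise seen by the weights: every smooth nondegenerate covariance field on the fixed-rank manifold is induced by a divergence-free mobility. It does restrict speed, by one power of the inverse temperature $\beta$. At a fixed average noise level, every bounded smooth risk with polynomially bounded derivatives admits a divergence-free mobility whose relaxation time is polynomial in $\beta$ and the dimension. The time is $O(\beta)$ when the weight updates have bounded posterior moments, and this order is sharp. On the same example that proves sharpness, every opposite-factor mobility needs time $e^{\beta-O(\log\beta)}$ or more, as does every mobility that is divergence-free in the unfactorized weights. The construction uses straight lines contained in the gauge orbits of the factorization. The results concern continuous-time dynamics.

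## 1 Introduction

Low-rank adaptation writes a weight update as $X=BA$ (Hu et al., 2022). A posterior proportional to $e^{-U}$ on the factors can be sampled by a diffusion with state-dependent mobility $M$, whose drift is $-M\nabla U+\operatorname{div}M$ (Girolami & Calderhead, 2011; Ma et al., 2015). FB-LoRA (Anonymous, 2027) removes the second term by moving $A$ with mobility $f(B^\top B)$ and $B$ with mobility $f(AA^\top)$. For a bounded loss and a Gaussian prior, its guaranteed convergence rate is proportional to $e^{-\beta}$.

Unrestricted mobilities can do far better, because they can spend their noise on the barriers between modes (Cui et al., 2024; Lelièvre et al., 2024). This suggests a question: *how much of that freedom survives the constraint $\operatorname{div}M=0$?*

One might expect very little to survive. In one dimension the constraint forces $M$ to be constant. In higher dimensions a maximum principle prevents $M$ from being large on a barrier unless it is also large on a surrounding shell. The factorization changes this. At rank at least two, the set of factorizations of a given update is a union of straight lines, along which a large mobility can extend to infinity without changing the loss. We make three contributions.

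- **Arbitrary observable covariance.** Noise along gauge orbits, correlated with the remaining noise, cancels the divergence for any prescribed effective-weight covariance (Theorem 1).
- **Polynomial relaxation without a correction.** The best divergence-free mobility has relaxation time polynomial in $\beta$ and the dimension, with no convexity assumption. The time is linear in $\beta$ under a moment bound (Theorem 2).
- **Sharpness and separations.** On one explicit risk, the optimal times for unrestricted, divergence-free and opposite-factor mobilities are $\Theta(1)$, $\Theta(\beta)$ and $e^{\beta+O(\log\beta)}$ (Theorem 3).

## 2 Related Work

**Correction-free preconditioning.** Making each block of a metric depend only on the other blocks appears in semi-separable Hamiltonian Monte Carlo (Zhang & Sutton, 2014) and ensemble preconditioning (Leimkuhler et al., 2018). Zhang & Pilanci (2024) use opposite-factor Gram matrices to optimize LoRA. We take the target, the opposite-factor sampler and the notion of observable covariance from Anonymous (2027). We know of no earlier optimization over all divergence-free mobilities, and of no subexponential guarantee for such mobilities on general bounded risks.

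**Optimal mobilities.** Building on Fathi (2019), Cui et al. (2024) show that under a mean-trace constraint the optimal mobility is a Stein kernel, provided the target has a regular moment map. We use their constraint. Lelièvre et al. (2024) study related constraints on the torus. Engquist et al. (2024) and Baptista & Zahm (2026) analyze mobilities that scale inversely with the target density. These mobilities generally have nonzero divergence, although the total drift often has a closed form. Reversible noise along skew directions is studied by Abdulle et al. (2019) and Louis et al. (2026). Our weighted Poincaré inequality uses the Maurey–Pisier rotation (Pisier, 1986). The new step is to dominate its weight by a divergence-free field at the optimal cost in $\beta$.

**Gauge noise and stress fields.** Noise along the orbits of an isometric action produces a mean-curvature drift (Huang et al., 2023; Menon et al., 2026). We also use noncompact gauge directions and correlations with transverse noise, which lets us cancel a general divergence. Positive divergence-free tensors are studied in continuum mechanics (Serre, 2018). From that subject we borrow stress functions (Airy, 1863) and stresses carried by lines (Bouchitté et al., 2008).

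## 3 Method: Gauge Transport for Bayesian LoRA

We first define the cost of a mobility. We then describe which covariances zero divergence allows, and how fast the resulting diffusions can relax.

### 3.1 Joint Posterior and the Cost of a Mobility

Let $\theta\in\mathbb R^d$ collect the factors $A_\ell\in\mathbb R^{r_\ell\times n_\ell}$ and $B_\ell\in\mathbb R^{m_\ell\times r_\ell}$, with $r_\ell\le\min(m_\ell,n_\ell)$. Write $\Phi(\theta)=(B_\ell A_\ell)_\ell$. Let $p$ be the density of $\mathcal N(0,\lambda^{-1}I)$. For $\beta\ge1$ the target is

$$\pi_\beta=Z^{-1}e^{-\beta R}p\propto e^{-U},\qquad U=\beta R+\tfrac\lambda2|\theta|^2 .$$

The risk $R\in C^2$ depends on $\theta$ only through $\Phi(\theta)$. We assume that for some $\kappa,\nu\ge1$,

$$0\le R\le1,\qquad |\nabla R|^2+\|\nabla^2R\|_{\rm op}\le\kappa\lambda(1+\lambda|\theta|^2)^\nu. \tag{1}$$

One can take $\nu=1$ if the risk has two bounded derivatives in the effective weights. Expectations are under $\pi_\beta$ unless indicated otherwise.

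A *mobility* is a $C^1$ field $M$ of symmetric positive definite matrices. When $\operatorname{div}M=0$, its reversible diffusion is

$$d\theta_t=-M\nabla U\,dt+\sqrt{2M}\,dW_t. \tag{2}$$

Multiplying $M$ by a constant only rescales time, so we normalize by the *budget* $\mathbb E\operatorname{tr}M$. For mobilities with finite budget, define

$$\mathcal E(g)=\mathbb E[\nabla g^\top M\nabla g],\qquad \gamma(M)=\inf_{0\ne g\in C_c^\infty}\frac{\mathcal E(g)}{\operatorname{Var}g},\qquad \mathsf T(M)=\frac{\mathbb E\operatorname{tr}M}{\gamma(M)}. \tag{3}$$

The *cost* $\mathsf T(M)$ is the relaxation time at unit budget. Equivalently, it is half the expected quadratic variation spent in one relaxation time. A finite budget gives cutoff functions vanishing energy, so the diffusion is recurrent and does not explode (Fukushima et al., 2011, §1.6). Its $\chi^2$ divergence from $\pi_\beta$ decays at rate $2\gamma(M)$.

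We take the infimum of the cost over three nested classes:

- $\mathsf T_{\rm all}$, over all mobilities;
- $\mathsf T_{\rm df}$, over divergence-free mobilities;
- $\mathsf T_{\rm opp}$, over *opposite-factor* mobilities, which are block diagonal across the factors with each block independent of its own factor.

The last class contains FB-LoRA with any spectral function. Truncated linear test functions and the bounded-perturbation estimate $\gamma(I)\ge\lambda e^{-\beta}$ (Holley & Stroock, 1987) give

$$\operatorname{tr}\operatorname{Cov}(\pi_\beta)\le\mathsf T_{\rm all}\le\mathsf T_{\rm df}\le\mathsf T_{\rm opp}\le de^\beta/\lambda. \tag{4}$$

### 3.2 Observable Covariance

Let $\Omega$ be the open set on which all factors have full rank. Its image $\mathcal M=\Phi(\Omega)$ is a product of fixed-rank manifolds. The martingale part of $\Phi(\theta_t)$ has covariance rate $2D\Phi\,M\,D\Phi^\top$.

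**Theorem 1** (Every covariance has a divergence-free lift)**.** *Suppose all $r_\ell\ge2$. Let $\mathcal Q(X)$ be a smooth field of positive semidefinite operators on $\mathcal M$ with range $T_X\mathcal M$. There is a smooth mobility $M$ on $\Omega$ such that*

$$\operatorname{div}M=0,\qquad 2D\Phi\,M\,D\Phi^\top=\mathcal Q\circ\Phi .$$

*For some $\mathcal Q$, no such $M$ is block diagonal across the factors.*

Thus zero divergence imposes no spectral allocation on the weights, provided the noises on $A$ and $B$ may be correlated.

Two kinds of gauge motion enter the proof. The first is a rotation of pairs of latent coordinates, with skew generator $J$. The second is the shear

$$(A,B)\mapsto\big((I-\tau h)A,\;B(I+\tau h)\big),\qquad h^2=0,$$

which preserves $BA$ and traces a straight line. We call it a *null line*. Its generators form a circle $N_\alpha$, $\alpha\in[0,2\pi)$, defined in Appendix A.1. Correlating the noise with the rotations turns the divergence into a vector tangent to the gauge orbit. Noise along null lines then removes that vector and restores positivity (Appendix A.2).

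### 3.3 Relaxation Time

Write $\mu_q=\mathbb E(d+\lambda|\theta|^2)^q$.

**Theorem 2** (Polynomial relaxation at zero divergence)**.** *Suppose all $r_\ell\ge2$ and (1) holds. There is a smooth divergence-free mobility $M$ on $\mathbb R^d$ with*

$$\mathsf T(M)\le C_\nu\,\frac{\kappa\beta}{\lambda}\,\mu_{\nu+5}\le C'_\nu\,\frac{\kappa\beta}{\lambda}\,(d+\beta)^{\nu+5}, \tag{5}$$

*where the constants depend only on $\nu$. For a fixed risk and prior with $\sup_\beta\mathbb E|\Phi|^{\nu+5}<\infty$, we have $\mathsf T_{\rm df}=O(\beta)$.*

The moment condition holds, for example, if $R\ge\inf R+\delta$ for some $\delta>0$ whenever $|\Phi|$ is large. On that region $\pi_\beta\le Cp$ uniformly in $\beta$.

Put $u^{\otimes2}=uu^\top$ and $u\odot v=\frac12(uv^\top+vu^\top)$. Before a final smoothing step, the mobility is a sum of at most three fields of the form

$$J\big[wI+\theta\odot\nabla w+\nabla^2\widetilde w\big]J^\top+\int_0^{2\pi}k_\alpha\,(N_\alpha\theta)^{\otimes2}\,d\alpha. \tag{6}$$

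The scalar weight $w$ removes the barriers, and the second term cancels its divergence. The Hessian term completes a square, leaving a negative part of relative size $\beta$ in the single direction $J\theta$. The null lines absorb that negative part. Appendix A.3 gives the weights explicitly.

## 4 Sharpness on a Controlled Target

Fix $\lambda$ and the dimensions. Let $X_0\in\mathbb R^{m_1\times n_1}$ have rank $r_1$, with all nonzero singular values equal to $3$. Define the *ridge risk*

$$R=\phi(x),\qquad x=\|B_1A_1-X_0\|_F^2. \tag{7}$$

Here $\phi:\mathbb R\to[0,1]$ is smooth, vanishes outside $(1,5)$, equals $1$ on $[2,3]$, and satisfies $\phi'<0$ on $(3,5)$. A spherical barrier thus separates two regions of zero risk. Condition (1) holds with $\nu=1$.

**Theorem 3** (Separations)**.** *For the risk (7), the following hold for all $\beta\ge1$, with $c,C>0$ independent of $\beta$.*

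| | Mobilities | Architecture | Optimal cost |
|---|---|---|---|
| (a) | All | Any | $c\le\mathsf T_{\rm all}\le C$ |
| (b) | Divergence-free | All $r_\ell\ge2$ | $c\beta\le\mathsf T_{\rm df}\le C\beta$ |
| (c) | Opposite-factor | Any | $ce^\beta/\beta\le\mathsf T_{\rm opp}\le Ce^\beta$ |
| (d) | Divergence-free in $X=BA$ | One layer, $r=\min(m,n)$ | At least $ce^\beta$ |
| (e) | Divergence-free | One layer, $m=n=r=1$ | $\mathsf T_{\rm df}\ge ce^{\beta/2}$ |

*In (d), the cost (3) is computed on $\mathbb R^{m\times n}$ for the law of $X$ under $\pi_\beta$.*

Parts (a) and (b) show that the factor $\beta$ in Theorem 2 is necessary and is caused by the divergence constraint. Part (c) shows that no spectral function, floor or saturation improves the worst-case exponent of FB-LoRA. Parts (b) and (d) concern the same posterior over weights, so factorizing reduces the cost of correction-free sampling from exponential to linear. Part (e) shows that the rank hypothesis cannot simply be dropped.

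## 5 Conclusion

At ranks at least two, zero divergence allows every nondegenerate effective-weight covariance. Under a moment bound, its worst-case price in relaxation time is one power of $\beta$. The exponential worst case of Gram transport comes from its opposite-factor form.

These results describe what the class (2) can achieve and do not give an efficient algorithm. Like the optimal Stein kernel, our mobility depends on the whole posterior. It can also be exponentially large on barriers, so we make no claim about fixed-step discretization. The exponent $\nu+5$ has not been optimized, and rank one with $m+n\ge3$ remains open.

## A Appendix

The change of variables $\theta\mapsto\sqrt\lambda\,\theta$ multiplies every cost by $\lambda$, so we take $\lambda=1$. We also write $z$ for a point of factor space. A field $M$ is *weakly divergence-free* if $\int M:Du\,dz=0$ for all compactly supported smooth vector fields $u$.

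### A.1 Gauge identities

A *matching* is a nonempty set of disjoint pairs of latent indices, with each pair inside one layer. For $h\in\mathbb R^{2\times2}$, let $h_\ell$ act as $h$ on each matched pair of layer $\ell$ and as zero on unmatched indices. Set

$$L_hz=(-h_\ell A_\ell,\;B_\ell h_\ell)_\ell .$$

The flow $e^{tL_h}$ preserves $\Phi$ and $\Omega$, and $L_h^\top=L_{h^\top}$. Let $J,K_1,K_2$ be the operators $L_h$ for

$$h=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

They anticommute, and $-J^2=K_1^2=K_2^2=\Pi$, the orthogonal projection onto the matched coordinates. Define

$$N_\alpha=J+K_1\cos\alpha+K_2\sin\alpha .$$

Then $N_\alpha^2=0$, $\|N_\alpha\|\le2$ and $N_\alpha+N_{\alpha+\pi}=2J$. For $N=N_\alpha$, the map $I+\tau N$ preserves Lebesgue measure, $\Phi$, and the vector $Nz$. If $Nz\ne0$, the point of the null line $z+\mathbb RNz$ closest to the origin is

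$$z^N=z+\tau_N(z)Nz,\qquad \tau_N(z)=-\langle z,Nz\rangle/|Nz|^2 .$$

If all $r_\ell\ge2$, at most three matchings cover each index exactly twice. To see this, split each layer into pairs and at most one triple. Put each pair in the first two matchings, and put the three pairs contained in a triple into different matchings. Writing $\sum_J$ for the sum over these matchings, we have

$$\textstyle\sum_J\Pi=2I. \tag{8}$$

**Lemma 1** (Divergence identities)**.**

1. *If $v\in C^1$ satisfies $v(e^{tJ}z)=e^{tJ}v(z)$, then $\operatorname{div}(Jz\odot Jv)=-\Pi v+\frac12\operatorname{div}(Jv)\,Jz$.*
2. *If $w\in C^2$, then $\operatorname{div}(J\nabla w)=0$, and $J\nabla^2wJ^\top$ is weakly divergence-free.*
3. *If $k\in C^1$, then $\operatorname{div}(k(Nz)^{\otimes2})=(Nz\cdot\nabla k)Nz$. If $k$ is measurable and constant on the null lines of $N$, and $k|Nz|$ is locally bounded, then $k(Nz)^{\otimes2}$ is weakly divergence-free.*

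*Proof.* We use $\operatorname{div}(uv^\top)=Du\,v+u\operatorname{div}v$. Item 1 follows from $Dv\,Jz=Jv$, $J^2=-\Pi$ and $\operatorname{tr}J=0$. Item 2 follows from $\sum_{ij}J_{ij}\partial_i\partial_j=0$. The first claim of item 3 follows from $N^2=0$ and $\operatorname{tr}N=0$. For the second, a change of variables shows that $\int k(z)\,Nz\cdot u(z+\tau Nz)\,dz$ is independent of $\tau$. Differentiate at $\tau=0$. □

The next lemma finds null lines nearly tangent to the level sets of the prior.

**Lemma 2** (Nearly tangent null lines)**.** *Let $Jz\ne0$ and $\delta=\frac12(1+|z|^2)^{-1/2}$. There is $\alpha_0$ with $\langle z,N_{\alpha_0}z\rangle=0$ such that $N_\alpha z\ne0$ and $|\langle z,N_\alpha z\rangle|\le|N_\alpha z|$ whenever $|\alpha-\alpha_0|\le\delta$. Moreover, for an absolute $c>0$,*

$$\int_{\alpha_0-\delta}^{\alpha_0+\delta}(N_\alpha z)^{\otimes2}\,d\alpha\succeq c\,\delta^5(Jz)^{\otimes2}.$$

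*Proof.* The function $\langle z,N_\alpha z\rangle$ is a linear combination of $\cos\alpha$ and $\sin\alpha$, so it has two antipodal zeros. The corresponding vectors $N_\alpha z$ sum to $2Jz$. Hence one zero $\alpha_0$ satisfies $|N_{\alpha_0}z|\ge|\Pi z|$. On the arc, $|(N_\alpha-N_{\alpha_0})z|\le\delta|\Pi z|$, so

$$|\langle z,N_\alpha z\rangle|\le\delta|\Pi z|^2\le\tfrac12|\Pi z|\le|N_\alpha z|.$$

For $h=\delta/2$ we have

$$N_{\alpha+h}+N_{\alpha-h}-2\cos h\,N_\alpha=2(1-\cos h)J .$$

Apply this to $z$, take the inner product with any vector, and square. Cauchy–Schwarz and integration over $|\alpha-\alpha_0|\le h$ give the last claim. □

**Lemma 3** (Maximum principle)**.** *Let $x$ be a smooth convex function on a Euclidean space, with $\{x\le6\}$ compact. Let $M\succeq0$ be $C^1$ and divergence-free near this set, and put $\Gamma=\nabla x^\top M\nabla x$. Then, for an absolute $C$,*

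$$\int_{2\le x\le3}\Gamma\le C\int_{5\le x\le6}\Gamma .$$

*Proof.* Choose a smooth $\psi\ge0$ supported in $[1,6]$, with $\psi'\ge0$ on $[1,5]$ and $\psi'\ge1$ on $[2,3]$. Testing against $\psi(x)\nabla x$ gives $\int\psi'(x)\Gamma=-\int\psi(x)\,M:\nabla^2x\le0$. □

### A.2 Proof of Theorem 1

**An initial lift.** The differential $D\Phi$ has constant rank on $\Omega$, so its pseudoinverse $D\Phi^+$ is smooth. The mobility

$$M_0=\tfrac12D\Phi^+\mathcal Q\,(D\Phi^+)^\top+I-D\Phi^+D\Phi$$

has the required observable covariance. Each $O=e^{tJ}$ is orthogonal and preserves $\Phi$, so $M_0(Oz)=OM_0(z)O^\top$. Therefore $v=\operatorname{div}M_0$ satisfies the hypothesis of Lemma 1(1).

**Cancelling the divergence.** Let $M_1=M_0+\frac12\sum_JJz\odot Jv$. By (8),

$$\operatorname{div}M_1=\sum_Jh_J\,(N_0z+N_\pi z),\qquad h_J=\tfrac18\operatorname{div}(Jv).$$

On $\Omega$ we have $N_\alpha z\ne0$, and null lines stay in $\Omega$. The functions

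$$k_N(z)=\int_{\tau_N(z)}^0h_J(z+\tau Nz)\,d\tau$$

are therefore smooth, and they satisfy $Nz\cdot\nabla k_N=h_J$. By Lemma 1(3), the symmetric field

$$M_2=M_1-\sum_J\sum_{N\in\{N_0,N_\pi\}}k_N(Nz)^{\otimes2}$$

is divergence-free.

Let $\mathcal V_z\subset\ker D\Phi$ be the span of all $N_\alpha z$ over the matchings. Every term of $M_2-M_0$ is a symmetric product with one factor in $\mathcal V_z$. Thus $M_2$ has the required observable covariance, and its quadratic form is positive definite on $\mathcal V_z^\perp$.

**Restoring positivity.** For $0\le\chi\in C_c^\infty(\Omega)$, set

$$G_\chi(z)=\sum_J\int_0^{2\pi}\chi(z^{N_\alpha})(N_\alpha z)^{\otimes2}\,d\alpha .$$

This field is smooth, positive semidefinite and divergence-free, with range in $\mathcal V_z$. If $\chi(z)>0$, Lemma 2 shows that the weight $\chi(z^{N_\alpha})$ is positive on an arc, for each matching. The operators $N_\alpha$ on any arc span $J,K_1,K_2$. Hence $\ker G_\chi(z)=\mathcal V_z^\perp$.

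Cover $\Omega$ by compact sets $E_j$, with functions $\chi_j$ that are positive on $E_j$ and have locally finite supports. The open sets $\{(z,\xi):\xi^\top(M_2+tG_{\chi_j})\xi>0\}$ increase with $t$ and cover $E_j\times S^{d-1}$. By compactness, $M_2+t_jG_{\chi_j}\succ0$ on $E_j$ for some $t_j$.

When $z$ ranges over a compact subset of $\Omega$, so do the points $z^{N_\alpha}$. The sum $M=M_2+\sum_jt_jG_{\chi_j}$ is therefore locally finite and has all the required properties.

**The block-diagonal obstruction.** Take $x$ from (7) and freeze all other layers. Let $\mathcal Q=2w(x)P_T$, where $P_T$ is the tangent projection. Choose $w>0$ smooth, equal to $K$ on $[2,3]$ and to $1$ on $[5,6]$.

Suppose a block-diagonal lift exists. Then $\Gamma=\nabla x^\top M\nabla x$ splits into nonnegative parts from the two factors:

$$\Gamma_A+\Gamma_B=4w(x)\|P_T(BA-X_0)\|_F^2 .$$

Choose a point where $BA$ is a multiple of $X_0$ and $2<x<3$. On a small product of balls $O_A\times O_B$ around it, $\Gamma\ge cK$.

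For $B\in O_B$, the function $x$ is convex in $A$. The set $\{A:x\le6\}$ is bounded uniformly in $B$, and it consists of full-rank matrices because $\sqrt6<3$. The $A$-block of $M$ is divergence-free in $A$. Lemma 3 therefore bounds $\int_{O_A\times O_B}\Gamma_A$ independently of $K$. The same holds for $\Gamma_B$, which is a contradiction for large $K$. □

### A.3 Proof of Theorem 2

Unless stated otherwise, constants in this subsection depend only on $\nu$.

**A weighted Poincaré inequality.** For $t\in[0,\pi/2]$ and $z,y\in\mathbb R^d$, put

$$\theta=z\cos t-y\sin t,\qquad\theta'=z\sin t+y\cos t,$$

$$s=d+|z|^2+|y|^2,\qquad F=\beta\,[R(z)-R(\theta)-R(\theta')].$$

For real $q$, define

$$w_q(z)=Z^{-1}\int_0^{\pi/2}\!\!\int s^qe^{F}p(y)\,dy\,dt. \tag{9}$$

By (1), $w_q$ is positive and $C^2$, and it grows at most polynomially together with its first two derivatives. The function $F$ is unchanged when the same gauge transformation is applied to $z$ and $y$. In particular, $w_q(e^{tJ}z)=w_q(z)$.

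The map $(z,y)\mapsto(\theta,\theta')$ is orthogonal, and

$$\pi_\beta(z)\,Z^{-1}e^Fp(y)=\pi_\beta(\theta)\,\pi_\beta(\theta').$$

Hence $\mathbb Ew_q\le C_q\mu_q$ for $q\ge0$.

Now draw $\theta,\theta'$ independently from $\pi_\beta$. The path $z_t=\theta\cos t+\theta'\sin t$ joins them, and its velocity is the corresponding $y_t$. Cauchy–Schwarz and $|y|^2\le s$ give

$$\operatorname{Var}g=\tfrac12\mathbb E\big(g(\theta')-g(\theta)\big)^2\le\frac\pi4\int_0^{\pi/2}\mathbb E\big[|y_t|^2|\nabla g(z_t)|^2\big]dt\le\mathbb E\big[w_1|\nabla g|^2\big]. \tag{10}$$

It therefore suffices to find a smooth divergence-free $M\succeq\frac12w_1I$ with budget at most $C\kappa\beta\mu_{\nu+5}$.

**Completing the square.** Set $\Lambda=8\nu\kappa\beta$. For each matching, define

$$S_J=J\big[w_1I+z\odot\nabla w_1+\Lambda^{-1}\nabla^2w_{1-\nu}\big]J^\top .$$

By Lemma 1(1–2), the three terms have divergences $\Pi\nabla w_1$, $-\Pi\nabla w_1$ and $0$. So $S_J$ is weakly divergence-free.

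Put $H=F+(1-\nu)\log s$ and $\epsilon=1/(\Lambda s^\nu)$, and take all derivatives in $z$. Differentiating (9) gives

$$S_J=Z^{-1}\iint s\,e^F\,JEJ^\top p(y)\,dy\,dt,$$

where

$$\begin{aligned}E&=I+z\odot\nabla H+\frac{2\nu}sz^{\otimes2}+\epsilon(\nabla H)^{\otimes2}+\epsilon\nabla^2H\\&=I+\epsilon\nabla^2H+\epsilon\Big(\nabla H+\frac z{2\epsilon}\Big)^{\otimes2}+\Big(\frac{2\nu}s-\frac1{4\epsilon}\Big)z^{\otimes2}.\end{aligned}$$

Each of $1+|z|^2$, $1+|\theta|^2$ and $1+|\theta'|^2$ is at most $s$. Also $|\nabla\log s|\le1$ and $\|\nabla^2\log s\|\le2$. Thus (1) yields

$$\|\nabla^2H\|\le4\nu\kappa\beta s^\nu,\qquad|\nabla H|\le4\nu\beta\sqrt{\kappa s^\nu}.$$

It follows that $\epsilon\|\nabla^2H\|\le\frac12$ and $\epsilon|\nabla H|^2\le\Lambda$. Consequently

$$E\succeq\tfrac12I-\tfrac14\Lambda s^\nu z^{\otimes2},\qquad \operatorname{tr}(JEJ^\top)\le C\Lambda s^{\nu+1}.$$

Integrating,

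$$S_J\succeq\tfrac12w_1\Pi-\tfrac14\Lambda w_{\nu+1}(Jz)^{\otimes2},\qquad\mathbb E\operatorname{tr}S_J\le C\Lambda\mu_{\nu+2}. \tag{11}$$

**Absorbing the negative part.** Let $q=\nu+\frac92$. For $N=N_\alpha$ with $Nz\ne0$, define

$$k_\alpha(z)=\frac1{p(z^N)}\int_{\mathbb R}(pw_q)(z+\tau Nz)\,d\tau=\frac1{|Nz|}\int_{\mathbb R}e^{-u^2/2}\,w_q\Big(z^N+u\frac{Nz}{|Nz|}\Big)du .$$

Set $k_\alpha=0$ where $Nz=0$. This function is constant on null lines. Since $|z^N|\le|z|$, the product $k_\alpha|Nz|$ is polynomially bounded, uniformly in $\alpha$. By Lemma 1(3), the positive semidefinite field

$$V_J=\int_0^{2\pi}k_\alpha\,(N_\alpha z)^{\otimes2}\,d\alpha$$

is weakly divergence-free.

To bound its budget, substitute $z\mapsto z-\tau Nz$. This preserves $R$, $Nz$ and $z^N$, so

$$\begin{aligned}\mathbb E\big[k_\alpha|Nz|^2\big]&=\mathbb E\Big[w_q|Nz|^2\int\frac{p(z-\tau Nz)}{p(z^N)}\,d\tau\Big]\\&=\sqrt{2\pi}\;\mathbb E\big[w_q|Nz|\big]\le C\,\mathbb Ew_{q+1/2}\le C\mu_{\nu+5}.\end{aligned} \tag{12}$$

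For a lower bound, write $G_\tau=I+\tau N$ and substitute $y\mapsto G_\tau y$ in (9). Gauge invariance of $F$ gives

$$(pw_q)(G_\tau z)=Z^{-1}\iint s(G_\tau z,G_\tau y)^q\,e^{F(z,y)}\,p(G_\tau z)\,p(G_\tau y)\,dy\,dt .$$

The factor $e^{F(z,y)}$ does not depend on $\tau$, so no power of $\beta$ is lost in the next estimate.

For $|\tau|\le1/(8s)$, applying $G_\tau$ changes $|z|^2+|y|^2$ by at most $(4|\tau|+4\tau^2)s\le1$. Integrating in $\tau$ over this interval for each $(t,y)$ gives

$$\int_{\mathbb R}(pw_q)(G_\tau z)\,d\tau\ge c\,p(z)\,w_{q-1}(z).$$

On the arc of Lemma 2,

$$\frac{p(z)}{p(z^N)}=\exp\Big(-\frac{\langle z,Nz\rangle^2}{2|Nz|^2}\Big)\ge e^{-1/2},$$

so $k_\alpha\ge cw_{q-1}$ there. Since $\delta^{-2}\le4s$, Lemma 2 gives

$$V_J\succeq c\,w_{q-7/2}(Jz)^{\otimes2}=c\,w_{\nu+1}(Jz)^{\otimes2}. \tag{13}$$

This is trivially true when $Jz=0$.

For a sufficiently large $C$, set $M_*=\sum_J(S_J+C\Lambda V_J)$. This field is polynomially bounded and weakly divergence-free. By (8) and (11)–(13),

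$$M_*\succeq w_1I,\qquad\mathbb E\operatorname{tr}M_*\le C\Lambda\mu_{\nu+5}.$$

**Smoothing.** Choose a smooth $\psi$ that vanishes on $(-\infty,0]$, with $0\le\psi''\le1$ and $\psi''=1$ on $[1,\infty)$. For $\varrho\ge1$, let $f(z)=\psi(|z|^2-\varrho^2)$ and

$$D_\varrho=(\Delta f)I-\nabla^2f=2(d-1)\psi'I+4\psi''\big(|z|^2I-z^{\otimes2}\big).$$

This field is divergence-free and positive semidefinite, and $D_\varrho\succeq|z|^2I$ for $|z|\ge2\varrho$. Its budget tends to zero as $\varrho\to\infty$.

There is a constant $K$, depending on $\beta$ and $d$, with $w_1\le K|z|^2$ for $|z|\ge1$. Choose $\varrho$ so that $KD_\varrho$ has budget at most one. Let $M_*^h$ be the convolution of $M_*$ with a nonnegative mollifier of radius $h$. For small $h$, continuity of $w_1$ gives $M_*^h\succeq\frac12w_1I$ on $|z|\le2\varrho$. By dominated convergence, the budget of $M_*^h$ tends to that of $M_*$.

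Thus $M=M_*^h+KD_\varrho$ has the required properties for small $h$. This proves the first inequality in (5).

**Moments.** Since $\pi_\beta\le e^\beta p$, we have $\mathbb Ee^{|\theta|^2/4}\le e^\beta2^{d/2}$. Hence $\pi_\beta(|\theta|^2\ge4(d+\beta)+u)\le e^{-u/4}$, which proves the second inequality in (5).

For the last assertion, allow constants to depend on the dimensions. Put

$$\Delta_\ell=B_\ell^\top B_\ell-A_\ell A_\ell^\top,\qquad v=(-\Delta_\ell A_\ell,\;B_\ell\Delta_\ell)_\ell .$$

The cubic field $v$ is tangent to gauge orbits, so $v\cdot\nabla R=0$. Moreover,

$$\theta\cdot v=\sum_\ell\big(\|B_\ell^\top B_\ell\|_F^2+\|A_\ell A_\ell^\top\|_F^2\big)-2|\Phi|^2\ge c|\theta|^4-2|\Phi|^2 .$$

Let $\sigma=1+|\theta|^2$ and $j=\nu+5$. The identity $\int\operatorname{div}(\sigma^{j-2}v\,\pi_\beta)=0$ gives $\mathbb E[\sigma^{j-2}\theta\cdot v]\le C\,\mathbb E\sigma^{j-1}$. Hence

$$\mathbb E\sigma^j\le C\,\mathbb E\sigma^{j-1}+C\,\mathbb E[\sigma^{j-2}|\Phi|^2].$$

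Young's inequality yields $\mu_j\le C(1+\mathbb E|\Phi|^j)$, uniformly in $\beta$. □

### A.4 Proof of Theorem 3

Constants may depend on $\phi$ and the dimensions. In every lower bound we normalize the budget to one.

**Common estimates.** If $\langle B_1A_1,X_0\rangle\le0$, then $x\ge9$ and $R=0$. Changing the sign of either factor reverses this inner product. Hence $Z\ge\frac12$, and

$$\pi_\beta\le2e^{-\beta R}p,\qquad\pi_\beta\ge p\ \text{ on }\{R=0\}. \tag{14}$$

The same upper bound holds for the conditional density of $A_1$ or $B_1$ given all other factors, with $p$ replaced by that factor's Gaussian density. Factors of other layers are conditionally standard Gaussian.

Let $\eta$ be a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\eta_\varrho=\prod_Y\eta(\|Y\|_F/\varrho)$, where $Y$ ranges over the factors. Our test functions are

$$g=G(x)\,\eta_\varrho,$$

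where $G$ decreases smoothly from $1$ to $0$ within a subinterval of $[2,5]$. For large $\varrho$, the function $g$ equals $1$ on one fixed open subset of $\{R=0\}$ and $0$ on another. Thus $\operatorname{Var}g\ge c$. We also have $|\nabla x|\le C|\theta|$ on $\{x\le6\}$.

**Part (a).** By (14), $\operatorname{tr}\operatorname{Cov}(\pi_\beta)\ge c$, and all moments are bounded uniformly in $\beta$. The lower bound follows from (4). The upper bound follows from (10) with $M=w_1I$. By this lower bound, it suffices to prove the lower bounds in (b), (c) and (e) for large $\beta$.

**Part (b).** The upper bound is Theorem 2. For the lower bound, set $\varrho^2=4(d+\beta)$ and let $G$ make its transition in $[3.5,4.5]$. Choose $\chi\in C_c^\infty(3,5)$ equal to $1$ on that interval. Put

$$\zeta=\chi(x)\eta_\varrho,\qquad\Gamma=\nabla x^\top M\nabla x,\qquad\mathcal I=\mathbb E[\zeta^2\Gamma].$$

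Testing $\operatorname{div}M=0$ against $\pi_\beta\zeta^2\nabla x$ gives

$$\beta\,\mathbb E\big[-\phi'(x)\zeta^2\Gamma\big]=-\mathbb E\big[\zeta^2M:\nabla^2x\big]+\mathbb E\big[\zeta\,(\zeta\theta-2\nabla\zeta)^\top M\nabla x\big]. \tag{15}$$

The second derivative of $x$ in a direction $(\dot A,\dot B)$ is

$$2\|B\dot A+\dot BA\|_F^2+4\langle BA-X_0,\dot B\dot A\rangle .$$

On the support of $\zeta$ we therefore have $\nabla^2x\succeq-CI$. On the same set, $-\phi'\ge c$ and $|\zeta\theta-2\nabla\zeta|\le C\sqrt\beta$.

Cauchy–Schwarz in (15) gives $c\beta\mathcal I\le C+C\sqrt{\beta\mathcal I}$, so $\mathcal I\le C/\beta$. Hence

$$\mathcal E(g)\le C\mathcal I+C\varrho^{-2}\le C/\beta .$$

**Part (c).** The upper bound is in (4). For the lower bound, keep $\varrho$ and let $G$ make its transition in $[2,3]$. For $Y\in\{A_1,B_1\}$,

$$|\nabla_Yg|^2\le C\varrho^2\,\mathbf 1_{\{2\le x\le3\}}+C\,\mathbf 1_{\{\|Y\|_F\ge\varrho\}}.$$

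For the other factors the first term is absent. By the conditional form of (14) and the Gaussian tail bound, each event that appears has probability at most $2e^{-\beta}$ given the factors other than $Y$. The block $M_Y$ is a function of those factors. Therefore

$$\mathcal E(g)\le\sum_Y\mathbb E\Big[\operatorname{tr}M_Y\;\mathbb E\big(|\nabla_Yg|^2\,\big|\,\text{other factors}\big)\Big]\le C\beta e^{-\beta}.$$

**Part (d).** By transposition, assume $r=m\le n$. The prior density of $X$ is

$$p_0(X)=(2\pi)^{-mn/2}\,\mathbb E_B\big[|\det B|^{-n}e^{-\|B^{-1}X\|_F^2/2}\big],$$

where $B$ is standard Gaussian. On $\{x\le6\}$ we have $\|B^{-1}X\|_F\ge(3-\sqrt6)\|B^{-1}\|_F$, so the integrand is uniformly bounded. Thus $p_0$ is continuous and positive on this compact set.

In the coordinates $X$, the function $x$ is convex. Take $G$ as in (c). Lemma 3 gives

$$\mathcal E(G(x))\le Ce^{-\beta}\int_{2\le x\le3}\Gamma\,dX\le Ce^{-\beta}\int_{5\le x\le6}\operatorname{tr}M\,dX\le Ce^{-\beta}.$$

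The last step uses $R=0$ on the outer shell. As before, $\operatorname{Var}G(x)\ge c$.

**Part (e).** Write $\theta=(a,b)$ and, by symmetry, take $X_0=3$. Let $\chi$ be a smooth nondecreasing function of $ab$ on the positive quadrant, equal to $0$ for $ab\le\frac14$ and $1$ for $ab\ge\frac12$. Extend it by zero.

For $\xi\in\{(1,1),(1,2)\}$, put $t=\xi\cdot\theta$ and

$$u=\chi\,t^{-1}e^{-t^2/2}\,\xi .$$

On the support of $\chi$ we have $t\ge\max(1,|\theta|)$ and $|\nabla\chi|\le Ct$. Hence $|u|+|Du|\le Cp$. Since $p\le e^\beta\pi_\beta$, the function $p\operatorname{tr}M$ is integrable, and a cutoff argument justifies $\int M:Du=0$. This gives

$$\int\chi\,e^{-t^2/2}\,\xi^\top M\xi\le\int t^{-1}e^{-t^2/2}\,\xi^\top M\nabla\chi\le C\int_{1/4\le ab\le1/2}p\operatorname{tr}M\le C,$$

where the last step uses (14).

On $\{x\le3,\ a\ge b>0\}$ we have $\chi=1$ and $t^2\le|\theta|^2+7ab\le|\theta|^2+35$. The two vectors $\xi$ span $\mathbb R^2$, so the integral of $p\operatorname{tr}M$ over this set is at most $C$. Exchanging $a$ and $b$, and reversing both signs, gives $\int_{x\le3}p\operatorname{tr}M\le C$.

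With $G$ as in (c), we obtain

$$\mathcal E(g)\le C\big(\varrho^2e^{-\beta}+\varrho^{-2}\big).$$

Taking $\varrho=e^{\beta/4}$ completes the proof. □
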